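# Convex Losses for Boosted Normal Distributions: The Price of Convexity and the Value of Asymmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** The negative log-likelihood of the boosted generalized normal distribution is not jointly convex, so Gürlek, de Véricourt and Lee (2024) fit the location by least squares and the scale afterwards. We ask how much efficiency a single jointly convex loss can recover. We treat normal outcomes, fixed and correctly specified trees, smooth Fisher-consistent losses, and true scales in $[1,\kappa]$. Efficiency is measured by the worst-case inflation of asymptotic variance over maximum likelihood, which for least squares is $(1+\kappa^2)^2/(4\kappa^2)$.

When the scale is pooled across a location split, the best convex loss has inflation exactly $(1+\kappa)^2/(4\kappa)$, whatever its link or number of outputs. When each location leaf is subdivided into scale leaves, the same bound holds for symmetric losses of the residual, but skewed losses break it. In that design, among residual losses with two outputs, the smallest product of the location inflation and the known-location scale inflation is $\sqrt\kappa$ up to logarithmic factors. With a third output, an explicit convex loss is fully efficient for both parameters.

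*Key words:* Distributional Machine Learning, Gradient Boosting, Convex Losses, Heteroscedasticity, Lower Bounds

## 1. Introduction

Boosted parametric models produce distributional forecasts by fitting one tree ensemble for the location of an outcome and another for its scale (Duan et al. 2020). Gürlek, de Véricourt and Lee (2024), hereafter GVL, develop this approach for the generalized normal family, prove its consistency, and use it to forecast emergency department wait and service times. They point out that the negative log-likelihood is non-convex even for normal outcomes. Their algorithm therefore solves two convex problems in turn, least squares for the location and then likelihood for the scale.

This leaves two questions. First, least squares gives a noisy observation the same weight as a precise one, and GVL do not study the resulting efficiency. Second, the non-convexity of the likelihood says nothing about other losses. Could another loss fit both parameters in one convex problem and still be efficient?

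In this paper we answer these questions for normal outcomes, the case that underlies both of GVL's applications. We fix a correctly specified tree structure and study the minimizer of the empirical risk, for losses satisfying the smoothness and consistency conditions of Section 3. The answer depends on how the two trees are arranged. In a *crossed* design, each scale leaf extends across a location split. In a *nested* design, one location leaf contains several scale leaves. Table 1 summarizes the results.

**Table 1.** Worst-case variance inflation of the location estimate, for true scales in $[1,\kappa]$

| Method | Design | Inflation |
|---|---|---|
| Least squares, as in GVL | either | $(1+\kappa^2)^2/(4\kappa^2)$ |
| Best convex loss | crossed | $(1+\kappa)^2/(4\kappa)$ |
| Best symmetric convex residual loss | nested | $(1+\kappa)^2/(4\kappa)$ |
| Best two-output convex residual loss with known-location scale inflation at most $C$ | nested | $\sqrt\kappa$, up to logarithms |
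| The three-output convex loss of Section 4 | nested | $1$ |

*Note:* $C$ is a sufficiently large absolute constant.

The fourth row may be the least expected. The noise is symmetric, and yet a skewed convex loss beats every symmetric one by a power of $\kappa$. If scale efficiency is disregarded, a skewed loss can even bring the location inflation arbitrarily close to one. Two outputs, however, cannot keep both inflations bounded as $\kappa$ grows.

In terms of method, the exact bound rests on an identity for the expected curvature of a consistent loss (Lemma 1). It needs neither symmetry nor translation invariance. The $\sqrt\kappa$ lower bound compares the gradients of the loss at two scales, along the one direction in which the scale equation cancels.

The convex loss that attains our exact bound is not new. It is the concomitant-scale loss of Huber (1981), which Combettes and Müller (2020) extend to a general framework for heteroscedastic regression. The sum of inverse scales in our bound also governs the sample median (Louati 2025). Efficiency is known to be attainable by reweighting in several stages (Graybill and Deal 1959, Carroll 1982). The likelihood can also be made convex in the coordinates $(\mu/b,1/b)$ (Dalalyan et al. 2013), but the constraint that two leaves share a location is not convex in those coordinates.

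Finally, we add to the literature on the limits of convex estimation. Feng et al. (2024) find the most efficient convex loss for identically distributed errors, and Celentano and Montanari (2022) prove barriers for convex penalties. The closest result is Theorem 4.6 of Compton and Schramm (2026), which shows that convex M-estimation cannot exploit a small set of noiseless observations. These works use losses of the residual alone. Ours may fit a scale and other quantities jointly, which is what could let them learn the weights. Counting the outputs of a loss is an idea from elicitation complexity (Frongillo and Kash 2021), where the goal is consistency rather than efficiency.

## 2. Convex Losses for the Boosted Normal Distribution

We observe $n$ i.i.d. outcomes. Each falls in one of $J$ observed cells, which are the leaves of the scale tree. Cell $j$ has probability $p_j>0$ and unknown scale $b_j\in[1,\kappa]$. Throughout, $W$ is an independent standard normal variable with density $\varphi$, and $\|\cdot\|$ is the $L^2$ norm. The two designs are

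$$
\text{nested: } Y=m+b_jW,\qquad\qquad \text{crossed: } Y=\alpha_j+\theta X+b_jW .
$$

Here $X$ is an observed fair sign, independent of the cell. The targets are $m$ and $\theta$ respectively. The nested design describes one leaf of a location tree. The crossed design arises from boosting the location with stumps.

### 2.1. The Value of Weighting by Scale

In both designs, maximum likelihood has asymptotic variance $(\sum_jp_jb_j^{-2})^{-1}$. The *inflation* of an estimator is its asymptotic variance divided by this quantity. Least squares with cell weights $w_j$ has inflation

$$
\frac{\sum_j p_jw_j^2b_j^2\;\sum_jp_jb_j^{-2}}{(\sum_jp_jw_j)^2}=\mathbb E Z\;\mathbb E Z^{-1},\tag{1}
$$

where $Z=w_jb_j^2$ with probability proportional to $p_jw_j$. By Kantorovich's inequality, if $\max Z/\min Z\le\rho$ then (1) is at most

$$
K(\rho)=\frac{(1+\rho)^2}{4\rho}.
$$

Equality holds when $Z$ is uniform on two points with ratio $\rho$. Thus the weights $b^{-q}$, for $0\le q\le2$, have worst-case inflation $K(\kappa^{2-q})$. The location stage of GVL, with their cross-fitting, is the case $q=0$.

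### 2.2. Estimation with a Convex Loss

A loss $L(\mu,\eta;y)$ has a location output $\mu\in\mathbb R$ and $d$ further outputs $\eta\in\mathcal H\subset\mathbb R^d$. We minimize the empirical risk jointly over the location parameters of the design and one free vector $\eta_j$ per cell.

We call $L$ a *residual loss* if $L=\ell(y-\mu,\eta)$. A residual loss is *symmetric* if $\ell(-r,\eta)=\ell(r,\eta)$. An example is Huber's loss

$$
\ell(r,\eta)=r^2/\eta+\eta,\qquad \eta>0.\tag{2}
$$

## 3. Statistical Efficiency of Convex Losses

We call a loss *regular* if it satisfies three conditions.

**Assumption 1.** *The set $\mathcal H$ is open and convex, and $L$ is convex and differentiable in $(\mu,\eta)$. On each compact parameter set the gradient is bounded and Lipschitz, with constants at most $Ce^{C|y|}$. At each parameter value the gradient is differentiable for almost every $y$.*

**Assumption 2.** *There is a $C^2$ link $\eta:[1,\kappa]\to\mathcal H$, whose first coordinate has a nowhere vanishing derivative, such that $\mathbb E\nabla L(m,\eta(b);m+bW)=0$ for all $m\in\mathbb R$ and $b\in[1,\kappa]$.*

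**Assumption 3.** *The expected Hessian $\mathbb E\nabla^2L(m,\eta(b);m+bW)$ is positive definite for all such $m$ and $b$.*

The scale is estimated by inverting the first coordinate of the link. Inside expectations, derivatives of the loss are evaluated at the true parameters.

**Remark 1.** We use the standard limit theorem for convex M-estimators (Haberman 1989, Niemiro 1992). Suppose that the population risk has a stationary point with positive definite Hessian $\mathsf H$, and that the gradient of the loss there has finite covariance $\mathsf S$. Then a minimizer exists with probability tending to one, and it is asymptotically normal with covariance $\mathsf H^{-1}\mathsf S\mathsf H^{-1}$.

Consider the crossed design at $\theta=0$ with equal $\alpha_j$. Since $\mathbb EX=0$, the Hessian has no cross terms between $\theta$ and the other parameters. Writing $\mathbb E_j$ for the mean in cell $j$, the variance of $\hat\theta$ is

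$$
\frac{\sum_jp_j\,\mathbb E_jL_\mu^2}{(\sum_jp_j\,\mathbb E_jL_{\mu\mu})^2}.\tag{3}
$$

For a residual loss, (3) holds at all values of $\theta$ and $\alpha_j$.

**Remark 2.** For a residual loss and a scale $b$, define

$$
U(r)=\ell_r(r,\eta(b)),\qquad V(r)=\nabla_\eta\ell(r,\eta(b)),\qquad \chi=(\mathbb E\ell_{\eta\eta})^{-1}\mathbb E\ell_{\eta r},
$$

$$
\psi=U-\chi^\top V,\qquad H=\mathbb E\ell_{rr}-\chi^\top\mathbb E\ell_{\eta r}>0.
$$

These functions are evaluated at $r=bW$ inside expectations. Eliminating the $\eta_j$ by a Schur complement shows that the variance of $\hat m$ in the nested design is

$$
\frac{\sum_jp_j\|\psi_j\|^2}{(\sum_jp_jH_j)^2}.\tag{4}
$$

**Remark 3.** For a function $g(m,b,y)$, let $\mathbb Eg$ be its mean at $y=m+bW$, and let $g_m,g_b$ be its derivatives at fixed $y$. Differentiating the normal density gives

$$
\partial_m\mathbb Eg=\mathbb Eg_m+\mathbb E[Wg]/b,\qquad \partial_b\mathbb Eg=\mathbb Eg_b+\mathbb E[(W^2-1)g]/b.\tag{5}
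$$

Assumption 1 justifies this for the components of the gradient. For a residual loss with $d=1$, applying (5) to $\mathbb EU=\mathbb EV=0$ yields

$$
\mathbb E[W\psi]=bH,\qquad \mathbb E[(W^2-1)\psi]=0,\qquad \mathbb E[(W^2-1)V]=-b\,\eta'(b)\,\mathbb E\ell_{\eta\eta}.\tag{6}
$$

### 3.1. Efficiency of the location and scale estimates

Let $\Gamma_\mu$ be the supremum of the location inflation over all $J$, all cell probabilities and all true parameters in the design under discussion.

To define $\Gamma_b$, take one cell and treat the location as known. Divide the asymptotic variance of the scale estimate by the efficient value $b^2/2$, and take the supremum over $b\in[1,\kappa]$. For a residual loss with $d=1$, (6) gives

$$
\Gamma_b=\sup_b\frac{2\|V\|^2}{(\mathbb E[(W^2-1)V])^2}.\tag{7}
$$

The same ratio is the limiting scale inflation in a cell whose probability tends to zero, when the location is estimated. Both $\Gamma_\mu$ and $\Gamma_b$ are at least one.

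**Proposition 1.** *Consider either of the following settings:*

*(i) any regular loss in the crossed design, at $\theta=0$ with equal $\alpha_j$;*

*(ii) any regular symmetric residual loss in the nested design.*

*The asymptotic variance of the location estimate is at least $(\sum_jp_j/b_j)^{-2}$, with equality for the loss (2). In both settings the smallest possible $\Gamma_\mu$ is $(1+\kappa)^2/(4\kappa)$.*

**Proposition 2.** *There is an absolute constant $C$ such that the following hold for $\kappa\ge2$, in the nested design, for regular residual losses with $d=1$.*

*(a) Every such loss satisfies*

$$
\Gamma_\mu\Gamma_b\ge\frac{\sqrt\kappa}{C(\log\kappa)^2}.
$$

*(b) Some such loss has $\Gamma_b\le C$ and $\Gamma_\mu\le C\sqrt\kappa\log\kappa$.*

*(c) For every $\epsilon>0$, some such loss has $\Gamma_\mu\le1+\epsilon$.*

Both lower bounds use the next lemma. It says that the location curvature of a convex loss cannot decay faster than $1/b$. For the likelihood it decays like $1/b^2$.

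**Lemma 1.** *For a regular loss, let $a(m,b)=b\,\mathbb EL_{\mu\mu}$. Then $a=-\mathbb E[WL_\mu]$, and*

$$
\partial_ba=\mathbb E[\xi^\top\nabla^2L\,\xi]\ge0,\qquad\text{where }\xi=(-W,\eta'(b)).
$$

*Proof.* Put $w=(y-m)/b$. Every smooth $\pi$ satisfies $\partial_b\{\pi(w)/b\}=\partial_m\{w\pi(w)/b\}$. Taking $\pi(w)=w^i\varphi(w)$ gives

$$
\partial_b\mathbb E[W^ig]-\partial_m\mathbb E[W^{i+1}g]=\mathbb E[W^i(g_b-Wg_m)],\qquad i=0,1.\tag{8}
$$

Let $u=L_\mu(m,\eta(b);y)$ and $v=\eta'(b)^\top\nabla_\eta L(m,\eta(b);y)$. By Assumption 2, $\mathbb Eu=\mathbb Ev=0$ identically, so (5) gives $a=-\mathbb E[Wu]$. The Hessian is symmetric, so $u_b=v_m$. Using (5) twice more,

$$
\mathbb E[W^2u]=-b\,\mathbb Eu_b=-b\,\mathbb Ev_m=\mathbb E[Wv].
$$

Now subtract (8) with $(g,i)=(u,1)$ from (8) with $(g,i)=(v,0)$. The derivatives in $m$ cancel by the last display, which leaves

$$
\partial_ba=\mathbb E[W^2u_m-Wu_b-Wv_m+v_b].
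$$

Finally, $v_b=\eta'^\top L_{\eta\eta}\eta'+\eta''^\top\nabla_\eta L$, and the second term has mean zero. The right side is therefore $\mathbb E[\xi^\top\nabla^2L\,\xi]$, which is nonnegative by convexity. ∎

*Proof of Proposition 1.* For a symmetric loss $\ell_{\eta r}$ is odd in $r$, so $\chi=0$ and (4) reduces to (3). It thus suffices to bound (3).

Let $a_j=a(m,b_j)>0$, where $m$ is the common true location. Lemma 1 and Cauchy–Schwarz give $\mathbb E_jL_\mu^2\ge a_j^2$. Lemma 1 also shows that the $a_j$ are ordered as the $b_j$ are. Chebyshev's sum inequality then gives

$$
\sum_jp_j\mathbb E_jL_{\mu\mu}=\sum_j\frac{p_ja_j}{b_j}\le\sum_jp_ja_j\sum_j\frac{p_j}{b_j}\le\Big(\sum_jp_ja_j^2\Big)^{1/2}\sum_j\frac{p_j}{b_j}.
$$

This proves the bound. The loss (2) is regular with $\eta(b)=b$, and it has $U=2W$ and $\mathbb E\ell_{rr}=2/b$, so it attains equality. The bound equals the variance under the weights $1/b_j$, whose worst-case inflation is $K(\kappa)$ by Section 2.1. ∎

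*Proof of Proposition 2(a).* Since $\Gamma_\mu\Gamma_b\ge1$, we may assume that $\kappa$ exceeds a large absolute constant. We may also assume that $\Gamma_\mu\Gamma_b\le\sqrt\kappa$. Put $\Lambda=\log\kappa$ and $R=\sqrt{2\Lambda}$, and define

$$
N(g)=|\mathbb E[Wg]|+|\mathbb E[(W^2-1)g]|.
$$

Subscripts 1 and 2 refer to the scales $1$ and $\kappa$. After an affine change of $\eta$ we have $\eta(\kappa)-\eta(1)=1$. Monotonicity of the gradient of $\ell$ then gives

$$
t\,U_2(r+t)+V_2(r+t)\ \ge\ g_t(r):=t\,U_1(r)+V_1(r)\qquad\text{for all }r,t\in\mathbb R.\tag{9}
$$

*Step 1: The noisy score is small.* Take two cells with scales $1$ and $\kappa$, and with $p_1H_1=p_2H_2$. The variance (4) is at least $\|\psi_2\|^2/(4p_1H_1H_2)$, while the efficient variance is at most $1/p_1$. Hence $\Gamma_\mu\ge\|\psi_2\|^2/(4H_1H_2)$. By (6) we have $\kappa H_2\le\|\psi_2\|$, and so

$$
\kappa H_2\le\|\psi_2\|\le4\Gamma_\mu H_1/\kappa.\tag{10}
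$$

*Step 2: The function $g_t$ has a large positive part.* Write $g_t=t\psi_1+sV_1$, where $s=1+\chi_1t$. By (6) and (7), $\|sV_1\|\le\sqrt{\Gamma_b}\,N(g_t)$. Since $tH_1=\mathbb E[Wg_t]-\mathbb E[WsV_1]$, it follows that

$$
|t|H_1\le2\sqrt{\Gamma_b}\,N(g_t).
$$

The design with a single cell shows that $\|\psi_1\|\le\sqrt{\Gamma_\mu}H_1$. Therefore

$$
\|g_t\|\le3\sqrt{\Gamma_\mu\Gamma_b}\,N(g_t)\le3\kappa^{1/4}N(g_t).
$$

As $\mathbb Eg_t=0$, Lemma 2 in Section 3.2 applies and gives

$$
\int_{-R}^R(g_t(r))_+\,\varphi(r)\,dr\ge\frac{|t|H_1}{20\Lambda\sqrt{\Gamma_b}}.\tag{11}
$$

*Step 3: The loss is skewed at the large scale.* Lemma 1 gives

$$
H_1\le a_1\le a_2=\mathbb E[WU_2]=\kappa H_2+\chi_2\mathbb E[WV_2].
$$

By (10), $\kappa H_2\le a_1/2$. Hence $\chi_2\mathbb E[WV_2]\ge a_1/2$, and in particular $\chi_2\ne0$. Define $t^*=-1/\chi_2$ and $D=|t^*|/\kappa$. Then

$$
N(V_2)\ge a_1\kappa D/2.\tag{12}
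$$

*Step 4: The scale equation cancels at $t^*$.* We have $t^*U_2+V_2=t^*\psi_2$. So (9) gives $|t^*|\,|\psi_2(r+t^*)|\ge(g_{t^*}(r))_+$. By (11), Cauchy–Schwarz and $\int\varphi^2<1$,

$$
\int_{-R}^R\psi_2(r+t^*)^2\,dr\ge\frac{H_1^2}{400\Lambda^2\Gamma_b}.
$$

On the interval $[t^*-R,\,t^*+R]$, the density of $\kappa W$ is at least $\varphi(D+R/\kappa)/\kappa$. This bounds $\|\psi_2\|$ from below, and comparing with (10) yields

$$
\Gamma_\mu\sqrt{\Gamma_b}\ge\frac{\sqrt{\kappa\,\varphi(D+R/\kappa)}}{80\Lambda}.\tag{13}
$$

If $D\le1$, this proves the claim.

*Step 5: A large $D$ makes the scale estimate inefficient.* Suppose that $D>1$. Set $t=x-r$ in (9) and average over $r\sim N(0,1)$. Using $\mathbb EU_1=\mathbb EV_1=0$ and $\mathbb E[WU_1]=a_1$, we obtain

$$
x\psi_2(x)+(1-x/t^*)V_2(x)\ge-a_1\qquad\text{for all }x.
$$

Let $D'=(1-1/\Lambda)D$. For $|x|\le\kappa D'$ we have $1-x/t^*\ge1/\Lambda$. The negative part of $V_2(x)$ is then at most $\Lambda(a_1+|x\psi_2(x)|)$. By (10) and (12),

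$$
\mathbb E[(V_2)_-;\,|W|\le D']\le\Lambda(a_1+\kappa\|\psi_2\|)\le5\Lambda\Gamma_\mu a_1\le\frac{10\Lambda}{\sqrt\kappa}N(V_2)\le\frac{N(V_2)}{20\Lambda}.
$$

By (7), $\|V_2\|\le\sqrt{\Gamma_b}\,N(V_2)$. Lemma 2 applied to $-V_2$ therefore gives $\mathbb E(V_2)_-\ge N(V_2)/(10\Lambda)$. Subtracting the previous display,

$$
\frac{N(V_2)}{20\Lambda}\le\mathbb E[(V_2)_-;\,|W|>D']\le\sqrt{\Gamma_b}\,N(V_2)\,P(|W|>D')^{1/2}.
$$

Since $P(|W|>D')\le e^{-D'^2/2}$, we conclude that $e^{-D'^2/2}\ge1/(400\Lambda^2\Gamma_b)$.

In particular $D^2=O(\Lambda)$, so $(D+R/\kappa)^2-D'^2=O(1)$. Thus $\varphi(D+R/\kappa)$ is at least an absolute constant times $1/(\Lambda^2\Gamma_b)$. Substituting this into (13) completes the proof. ∎

*Proof of Proposition 2(b) and (c).* We use Lemma 3 in Section 3.2. It builds a regular loss from two functions $F$ and $k$, and gives the limits $H_\infty$ and $\psi_\infty$ of $H$ and $\psi$. The convergence is uniform in $b$, so it suffices to evaluate (4) and (7) at the limits.

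For (b), take

$$
F(u)=\tfrac12u^2+\tfrac12u_+^2,\qquad k(u)=(1+u^2)^{-1/4}.
$$

Here $F$ is an expectile loss (Newey and Powell 1987). Its root is $\eta_0(b)=z_0b$, where $z_0>0$ solves $z_0=\mathbb E(W-z_0)_+$. Put $Z=W-z_0$, so that $F'(bZ)=bF'(Z)$. The ratio in (7) then tends to an absolute constant, which is finite because $\mathbb E[(W^2-1)F'(Z)]=\varphi(z_0)>0$.

Next, $M(b)=\mathbb Ek(bZ)$ satisfies

$$
-M'(b)=\tfrac12b^{-3/2}\,\mathbb E\big[Z^2(b^{-2}+Z^2)^{-5/4}\big].
$$

For $b\ge1$ the expectation lies between $\mathbb E[Z^2(1+Z^2)^{-5/4}]>0$ and $\mathbb E|Z|^{-1/2}<\infty$. Hence $H_\infty=-M'/z_0$ lies between two absolute multiples of $b^{-3/2}$.

Gaussian integration by parts gives $|\mathbb Ek'(bZ)|=|\mathbb E[Wk(bZ)]|/b\le Cb^{-3/2}$. Since $Z$ has a bounded density,

$$
\mathbb Ek(bZ)^2=\mathbb E(1+b^2Z^2)^{-1/2}\le C\log(2b)/b.
$$

Thus (14) gives $\|\psi_\infty\|^2\le C\log(2\kappa)/b$. The variance (4) is therefore at most $C\log(2\kappa)$ times the variance under the weights $b^{-3/2}$. By Section 2.1, those weights have inflation at most $K(\sqrt\kappa)\le\sqrt\kappa$.

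For (c), take $\lambda,\delta>0$ and

$$
F(u)=\tfrac12u^2+\tfrac\lambda3u_+^3,\qquad k(u)=-\tfrac12\log(\delta^2+u^2).
$$

The root solves $\eta_0=\lambda\mathbb E(bW-\eta_0)_+^2$. Fix $\delta$ and let $\lambda\to0$. By the implicit function theorem, $\eta_0=O(\lambda)$ and $\eta_0'=\lambda b+O(\lambda^2)$, uniformly in $b$. Also

$$
M'(b)\to-b\,w_\delta(b),\qquad\text{where } w_\delta(b)=\mathbb E\frac{W^2}{\delta^2+b^2W^2}.
$$

Lemma 3 therefore applies for small $\lambda$. By (14), $\lambda H_\infty\to w_\delta$ and $\psi_\infty/H_\infty\to bW$ in $L^2$, uniformly in $b$. The inflation thus tends, uniformly over designs, to (1) with the weights $w_\delta$.

We have $w_\delta(1)\le b^2w_\delta(b)\le1$, so this limit is at most $K(1/w_\delta(1))$. That quantity tends to one as $\delta\to0$. Choose first $\delta$, then $\lambda$, then the constant $A$ of Lemma 3. ∎

### 3.2. Supporting results

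#### 3.2.1. Truncation.

**Lemma 2.** *Let $\kappa$ exceed a sufficiently large absolute constant, and define $\Lambda$, $R$ and $N$ as above. If $g=g(W)$ has mean zero and $\|g\|\le3\kappa^{1/4}N(g)$, then*

$$
\mathbb E[g_+;\,|W|\le R]\ge N(g)/(10\Lambda).
$$

*Proof.* Let $q(w)=|w|+|w^2-1|$, so that $N(g)\le\mathbb E[q(W)|g|]$. We have $\mathbb E[q(W)^2;|W|>R]=O(\Lambda^2/\kappa)$. By Cauchy–Schwarz,

$$
\mathbb E[q(W)|g|;\,|W|>R]=O(\Lambda\kappa^{-1/4})N(g)=o(1/\Lambda)\,N(g).
$$

On $[-R,R]$ we have $q\le4\Lambda$, so $\mathbb E[|g|;|W|\le R]\ge(1-o(1))N(g)/(4\Lambda)$. Outside $[-R,R]$ we have $q\ge1$. Together with $\mathbb Eg=0$, this gives $|\mathbb E[g;|W|\le R]|=o(1/\Lambda)N(g)$. The claim follows from $g_+=(|g|+g)/2$. ∎

#### 3.2.2. Construction of skewed losses.

The loss below uses $F$ to fit a skewed center $\mu+\eta$, and uses $k$ to measure the spread around that center. This form is modeled on joint scoring functions for a quantile and a second statistic (Fissler and Ziegel 2016).

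**Lemma 3.** *Let $F$ be $C^1$ and piecewise $C^2$, with $F''\ge1$ and $F''$ polynomially bounded. Let $k$ be $C^2$, with $k'$ and $k''$ bounded. Let $\eta_0(b)$ be the root of $\mathbb EF'(bW-\eta)=0$, and put $M(b)=\mathbb Ek(bW-\eta_0(b))$. Suppose that $\eta_0'>0$ and $M'<0$ on $[1,\kappa]$.*

*For all large $A$ there is a function $\Omega_A$ on an open interval such that*

$$
\ell(r,\eta)=AF(r-\eta)+\eta\,k(r-\eta)+\Omega_A(\eta)
$$

*is regular. As $A\to\infty$, uniformly in $b\in[1,\kappa]$,*

$$
H\to H_\infty=-\frac{M'}{\eta_0'},\qquad \psi\to\psi_\infty=k-M+\frac{H_\infty-\mathbb Ek'}{\mathbb EF''}\,F',\qquad \frac VA\to-F'.\tag{14}
$$

*The last two limits are in $L^2$, and $F$, $k$ and their derivatives are evaluated at $bW-\eta_0(b)$.*

*Proof.* Choose a compact interval $I\subset(0,\infty)$ that contains $[1,\kappa]$ in its interior and on which $\eta_0'>0$ and $M'<0$. Consider the equation

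$$
\mathbb EF'(bW-\eta)+A^{-1}\eta\,\mathbb Ek'(bW-\eta)=0.\tag{15}
$$

Its left side is smooth in $(b,\eta,A^{-1})$. At $A^{-1}=0$, its derivative in $\eta$ is at most $-1$. By the implicit function theorem and compactness, (15) has a smooth solution $\eta_A(b)$ on $I$ for large $A$, and $\eta_A\to\eta_0$ in $C^1(I)$. Hence $M_A(b)=\mathbb Ek(bW-\eta_A(b))$ tends to $M$ in $C^1(I)$.

Let $\mathcal H$ be the image of the interior of $I$ under $\eta_A$. Define $\Omega_A$, up to a constant, by $\Omega_A'(\eta_A(b))=-M_A(b)$. Then $\Omega_A''=-M_A'/\eta_A'$ converges uniformly to $H_\infty$, which is bounded away from zero.

Use the coordinates $(u,\eta)$, where $u=r-\eta$. The gradient and Hessian of the loss are

$$
(P,Q)=(AF'+\eta k',\ k+\Omega_A'),\qquad
\begin{pmatrix}AF''+\eta k''&k'\\ k'&\Omega_A''\end{pmatrix}.
$$

Both $P$ and $Q$ have mean zero at $\eta=\eta_A(b)$, by (15) and the definition of $\Omega_A$. For large $A$ the Hessian is positive definite wherever it exists, because $F''\ge1$ and $\eta$, $k'$ and $k''$ are bounded. The loss is therefore convex and regular, with link $\eta_A$.

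Return to the coordinates $(r,\eta)$, in which $U=P$ and $V=Q-P$. Put $h=\mathbb E[AF''+\eta k'']$ and $\Delta=\mathbb E\ell_{\eta\eta}=h-2\mathbb Ek'+\Omega_A''$. Then

$$
\chi=\frac{\mathbb Ek'-h}{\Delta},\qquad H=\frac{h\,\Omega_A''-(\mathbb Ek')^2}{\Delta},\qquad \psi=\frac{\Omega_A''-\mathbb Ek'}{\Delta}\,P-\chi Q.
$$

Both $h/A$ and $\Delta/A$ tend to $\mathbb EF''$ uniformly, which gives (14). ∎

## 4. Attaining Full Efficiency with a Third Output

Proposition 2(a) shows that two outputs are not enough for a residual loss. We now add an offset $\nu$, whose true value is zero, to a scale output $\sigma$. On the convex set $\mathcal H=\{(\sigma,\nu):\sigma>1/2,\ |\nu|<\sigma\}$, define

$$
\ell(r,\sigma,\nu)=\frac{(r-\nu)^2}{\sqrt\sigma}+\frac{\nu^2}{32\sigma^2-\sqrt\sigma}+\frac{\sigma^{3/2}}3.\tag{16}
$$

This loss does not depend on $\kappa$.

**Proposition 3.** *For every $\kappa$, the loss (16) is regular with link $(\sigma,\nu)=(b,0)$. In every nested design, $(\hat m,\hat\sigma_1,\dots,\hat\sigma_J)$ has the same limiting distribution as the maximum likelihood estimator. In particular $\Gamma_\mu=\Gamma_b=1$.*

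*Proof.* Let $s(\sigma)>0$ be smooth. The Hessian of $x^2/s(\sigma)$ has leading entry $2/s$, and the Schur complement of that entry is $-x^2s''/s^2$. Taking $s=\sqrt\sigma$ shows that the first term of (16) is convex.

Now take $s=32\sigma^2-\sqrt\sigma$. On $\mathcal H$ we have $s\ge29\sigma^2$ and $s''\le65$. The Schur complement for the sum of the last two terms of (16) is therefore at least

$$
\frac1{4\sqrt\sigma}-\frac{65}{841\sigma^2}.
$$

This is positive because $\sigma^{3/2}>0.35>260/841$. Hence (16) is convex.

At $(r,\sigma,\nu)=(bW,b,0)$ the gradient is

$$
\ell_r=2\sqrt b\,W,\qquad \ell_\nu=-2\sqrt b\,W,\qquad \ell_\sigma=\tfrac12\sqrt b\,(1-W^2),
$$

which has mean zero. The nonzero entries of the expected Hessian are

$$
\mathbb E\ell_{rr}=-\mathbb E\ell_{r\nu}=\frac2{\sqrt b},\qquad \mathbb E\ell_{\nu\nu}=\frac2{\sqrt b}+\frac2{s(b)},\qquad \mathbb E\ell_{\sigma\sigma}=\frac1{\sqrt b}.
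$$

This matrix is positive definite, so the loss is regular. Since $s(b)+\sqrt b=32b^2$, eliminating $\nu$ gives

$$
\psi=\frac W{16b},\qquad H=\frac1{16b^2}.
$$

These are the likelihood score and Fisher information for the location, up to the common factor $1/16$. The expected Hessian has no cross terms involving $\sigma$, so within its cell $\hat\sigma_j$ has influence function $b_j(W^2-1)/2$. This is also the influence function of maximum likelihood. ∎

Proposition 3 is compatible with Proposition 1. The loss (16) is not symmetric at a fixed $\nu\ne0$, and its offset must be free within each cell of constant location. If the offset is pooled across a location split, the crossed bound applies to it.

## 5. Discussion

We have quantified how far a single convex loss can improve on the least-squares stage of GVL for normal outcomes. In the crossed design, the best regular loss reduces the worst-case inflation from order $\kappa^2$ to order $\kappa$, and no further. For $\kappa=10$ the two values are about $25.5$ and $3.03$. Removing the remaining factor on those trees requires a different kind of method, such as a non-convex loss or a further reweighting stage. In the nested design, the obstacles are symmetry and the number of outputs, and both can be removed.

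The results have limits. They are asymptotic for fixed $\kappa$, and they do not cover tree selection, early stopping, or generalized normal shapes other than $\gamma=2$. Proposition 2(a) concerns residual losses only. The losses in Proposition 2(b) and (c) depend on $\kappa$ and use a large multiplier, so they show what is attainable and are not proposed as practical methods. The scale guarantee in Proposition 2(b) is for a known location.

Two questions remain open. One is the logarithmic gap in Proposition 2. The other is whether every point on the curve $\Gamma_\mu\Gamma_b\approx\sqrt\kappa$ can be attained; we have attained the end at which the scale inflation is bounded.
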